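\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\V}{\mathsf{V}}
\newcommand{\Vb}{\mathsf{V}_{\bot}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\clo}{\mathsf{clo}}
\newcommand{\env}{\mathsf{env}}
\newcommand{\Mod}{\mathsf{mod}}
\newcommand{\quasi}{\mathsf{quasi}}
\newcommand{\MQ}{\mathsf{MQ}}
\newcommand{\EQ}{\mathsf{EQ}}
\newcommand{\EQH}{\mathsf{EQ}^{\mathrm{Horn}}}

\title{Learning Horn Envelopes via Queries: A Short Proof}
\author{Claude}
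\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Blum, Koudijs, Ozaki and Touileb on
learning the Horn envelope of an arbitrary Boolean formula. If the formula has
$n$ variables, and its envelope has $m$ implications and $k$ additional models,
then the Duquenne--Guigues basis of the envelope can be learned with $O(n(m+k))$
equivalence queries and $O(n(m+k)^2)$ membership queries. The bounds and the
canonicity of the output both follow from one lemma, which is proved by
inspecting a single counterexample. Our learner differs from the original in one
test. We show that a change is needed: the original algorithm is polynomial in
$n$, $m$ and $k$, but it can exceed the bound stated for it. We also show that
the number of queries of any deterministic learner must depend on $k$.
\end{abstract}

\section{Introduction}

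Horn rules are a convenient way of describing what a black box does, since they
are easy to read and to reason with. In Angluin's exact learning
model~\cite{Angluin88}, a learner obtains such a description by asking
\emph{membership} and \emph{equivalence} queries. When the target is a Horn
formula, the algorithm of Angluin, Frazier and Pitt~\cite{AFP} does this in
polynomial time. For an arbitrary target $\varphi$, such as one defined by a
neural network, the natural goal is the strongest Horn theory that $\varphi$
entails, called its \emph{Horn envelope}.

Blum, Koudijs, Ozaki and Touileb~\cite{BKOT} extended the algorithm to this
setting. Let $n$ be the number of variables, $m$ the size of the envelope, and
$k$ the number of \emph{non-Horn examples}, that is, of models of the envelope
that falsify $\varphi$. Their main result
\cite[Theorems~10 and~17]{BKOT}\footnote{Numbers and statements refer to the
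arXiv version. The membership bound is stated there as $O(nm^2k^2)$ and derived
from the count $(n+1)(m+k)^2$. We prove this sharper count.}
is that $O(n(m+k))$ equivalence queries and $O(n(m+k)^2)$ membership queries
suffice to learn the Duquenne--Guigues basis of the envelope.

The learner keeps a list of negative examples, and its analysis meets
\textbf{three obstacles}. The \textbf{first} is to show that at most $m$ listed
examples falsify the envelope. In~\cite{BKOT} this takes a refinement lemma and
an induction over the possible updates of the list. The \textbf{second} is to
show that at most $k$ listed examples are non-Horn, which takes another
induction. The \textbf{third} is to show that the output is the canonical basis,
which takes a further induction with a different invariant.

\paragraph{Our contribution}
We replace these three inductions as follows.
\begin{enumerate}
\item Every listed example is an intersection of counterexamples. If it falsifies
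an implication, then so does one of those counterexamples. The iteration in which
that counterexample arrived shows that no earlier member of the list falsifies
the same implication of the target (Lemma~\ref{lem:key}).
\item We keep one list, and merge two side conditions of the original algorithm
into the test ``the new example is not yet in the list''. The bound $k$ is then
immediate.
\item We apply Lemma~\ref{lem:key} once more, to the implications of the output.
Its conclusion is then exactly the condition on antecedents that defines the
canonical basis.
\end{enumerate}
The change in the second item also repairs an error. With the original side
conditions, the list can hold many copies of one non-Horn example, and the bound
$O(n(m+k))$ is false for the algorithm as printed
(Proposition~\ref{prop:counter}). We therefore prove the theorem, with the same
targets, oracles, hypotheses, output and bounds, for the algorithm with the
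changed test. For the printed algorithm we prove correctness and a weaker
polynomial bound (Proposition~\ref{prop:original}).

\smallskip

Section~\ref{sec:related} discusses earlier proofs and Section~\ref{sec:prelim}
fixes notation. The whole proof of the main result is in
Subsection~\ref{sec:algorithm}. Subsection~\ref{sec:hardness} adds a lower bound,
Section~\ref{sec:conclusion} concludes, and Appendix~\ref{sec:appendix} treats
the original test.

\section{Related Work}\label{sec:related}

\paragraph{Learning Horn formulas}
The list of negative examples and the policy of refining its first suitable
member are due to Angluin, Frazier and Pitt~\cite{AFP}. So are the statement that
two members never falsify the same target rule, and the count of queries that
follows from it. They prove the statement by induction on the run, through a
stronger invariant. Arias and Balc\'azar~\cite{AB} showed that the algorithm
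returns the Duquenne--Guigues basis. Their invariant says that for members
$e_i,e_j$ with $i<j$ there is a positive example $z$ with
$e_i\cap e_j\subseteq z\subseteq e_j$.

The shortest earlier analysis that we know is that of Arias, Balc\'azar and
T\^{\i}rn\u{a}uc\u{a}~\cite[Section~3]{ABT}, for definite Horn targets and
closure queries. It already derives both the length of the list and canonicity
from one lemma, namely the invariant just mentioned, and it maintains the witness
$z$ through three kinds of update. Our Lemma~\ref{lem:key} shares its local step
with all these proofs: it asks why a counterexample passed over a member of the
list. The difference is that we take this step once, for a counterexample chosen
in hindsight. No stronger invariant, witness, or case distinction on updates is
needed.

\paragraph{Learning Horn envelopes}
Dechter and Pearl~\cite{DP} and Kautz, Kearns and Selman~\cite{KKS} study
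envelopes of explicitly given sets of models. Borchmann, Hanika and
Obiedkov~\cite{BHO} learn envelopes approximately from implication queries.
A target can also be viewed as a Horn formula with $k$ exceptions; learning with
finitely many exceptions was studied by Angluin et al.~\cite{AKST}. We follow
Blum et al.~\cite{BKOT}. From them we take the Horn equivalence oracle, the idea
of recognising a non-Horn example as an intersection of positive counterexamples,
and the clause that then excludes it.

\section{Preliminaries}\label{sec:prelim}

We recall the notions needed to state the result.

\subsection{Propositional Logic}

Let $\V$ be a set of $n$ variables and let $\Vb:=\V\cup\{\bot\}$. An
\emph{example} is a subset of $\V$, read as the set of true variables; it never
contains $\bot$. We write $\Mod(\varphi)$ for the set of examples satisfying a
formula $\varphi$, its \emph{models}, and we read sets of formulas as
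conjunctions. For an example $e$, the clause
$\quasi(e):=\bigwedge e\to\bigvee(\V\setminus e)$ is falsified by $e$ alone.

A \emph{metarule} is an implication $A\to B$ with $A\subseteq\V$ and
$B\subseteq\Vb$. An example $x$ \emph{falsifies} it if $A\subseteq x$ and
$B\not\subseteq x$. Thus $A\to\Vb$ is our way of writing $\bigwedge A\to\bot$.
A \emph{Horn formula} is a set of metarules. Its set of models is closed under
intersection. For a set $M$ of examples, $\clo(M)$ consists of the intersections
of non-empty subfamilies of $M$.

\begin{definition}[Saturation~\cite{AB,BKOT}]
A Horn formula $\Hc$ is \emph{left-saturated} if the antecedent of each of its
metarules falsifies that metarule and no other metarule of $\Hc$. It is
\emph{right-saturated} if each $A\to B$ in $\Hc$ has $B=\Vb$ or
$B=\{v\in\V\mid \Hc\models A\to\{v\}\}$. It is \emph{saturated} if it is both.
\end{definition}

\begin{proposition}[\cite{GD,AB}]\label{prop:dg}
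Every intersection-closed set of examples is the set of models of exactly one
saturated Horn formula, its \emph{Duquenne--Guigues (DG) basis}. No equivalent
Horn formula has fewer metarules.
\end{proposition}

\begin{definition}[Horn envelope]
The \emph{Horn envelope} $\env(\varphi)$ is the DG basis of
$\clo(\Mod(\varphi))$.
\end{definition}

In the proof of the main result, Proposition~\ref{prop:dg} serves only to make
this definition meaningful.

\subsection{Learning via Queries}

Fix an arbitrary target formula $\varphi$. An example is \emph{positive} if it
satisfies $\varphi$, and \emph{negative} otherwise. A metarule is \emph{valid} if
no positive example falsifies it; all metarules of $\env(\varphi)$ are valid.
A negative example is \emph{Horn} if it falsifies $\env(\varphi)$, and
\emph{non-Horn} otherwise. We put
\[
m:=|\env(\varphi)|,\qquad k:=|\clo(\Mod(\varphi))\setminus\Mod(\varphi)|,
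\]
so $k$ counts the non-Horn examples. The learner knows only $\V$.

The query $\MQ_\varphi(x)$ tells whether $x$ is positive. The query
$\EQH_\varphi(\psi)$ is answered ``yes'' if
$\clo(\Mod(\psi))=\clo(\Mod(\varphi))$. Otherwise the answer is ``no'', together
with a \emph{counterexample}: any example, positive or negative, on which $\psi$
and $\varphi$ disagree. The ordinary oracle $\EQ_\varphi$ differs in answering
``yes'' only if $\psi\equiv\varphi$. A query takes one step.

\section{Learning the Horn Envelope}\label{sec:envelope}

We first prove the main result, and then show that its dependence on $k$ cannot
be removed.

\subsection{The Algorithm}\label{sec:algorithm}

The learner keeps a set $E^+$ of positive examples and a list $L$ of negative
examples, its \emph{entries}. For any example $y$ let
\[
y^+:=\bigcap\{p\in E^+\mid y\subseteq p\},
\]
where the empty intersection is $\Vb$. An entry $e$ is \emph{closed} if $e^+=e$,
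and \emph{open} otherwise. The hypothesis is $\Hc\cup\Qc$, where
\[
\Hc:=\{e\to e^+\mid e\text{ is an open entry}\},\qquad
\Qc:=\{\quasi(e)\mid e\text{ is a closed entry}\}
\]
are always computed from the current $E^+$ and $L$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Horn envelope learner with one list}\label{alg:learn}
$E^+:=\emptyset$, \quad $L:=$ the empty list\;
\While{$\EQH_\varphi(\Hc\cup\Qc)=(\textup{no},x)$}{
  \uIf{$x\not\models\Hc\cup\Qc$}{
    add $x$ to $E^+$\;
  }
  \uElseIf{\textup{some open entry $e$ has $x\cap e\notin L$ and
           $\MQ_\varphi(x\cap e)=\textup{no}$}}{
    replace the first such $e$ by $x\cap e$\;
  }
  \Else{
    append $x$ to $L$\;
  }
}
\Return{$\Hc$}
\end{algorithm}

\begin{remark}\label{rem:original}
The open and the closed entries are the collections $E^-$ and $E^{\mathsf{nh}}$
of~\cite{BKOT}. Their algorithm results from ours when the test
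$x\cap e\notin L$ is replaced by the \emph{original test}: $x\cap e$ is neither
$e$ nor a closed entry.
\end{remark}

We say that a negative counterexample is \emph{sent} to the position of $L$ that
it creates or changes. Three facts can be read off the definitions.
\begin{enumerate}[label=(\alph*)]
\item\label{f:valid} If $A\to B$ is valid and $A\subseteq y$, then
$B\subseteq y^+$, because every positive example containing $y$ contains $B$.
\item\label{f:hyp} An example $x$ satisfies $\Hc\cup\Qc$ iff $x\notin L$ and
$e^+\subseteq x$ for every entry $e\subseteq x$. (Each entry falsifies the
formula that it contributes.)
\item\label{f:hist} The entry $e$ at a position is the intersection of the
counterexamples sent there. Over time $e$ and $e^+$ can only shrink, and a closed
entry stays closed and unchanged.
\end{enumerate}

\begin{lemma}\label{lem:key}
At all times, each valid metarule is falsified by at most one entry.
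\end{lemma}
\begin{proof}
Suppose that the entries at positions $i<j$ both falsify a valid metarule
$A\to B$. By~\ref{f:hist}, all counterexamples sent to $j$ contain $A$, and one
of them, $x$, does not contain $B$.

Consider the moment when $x$ arrived, and let $e$ be the entry then at
position~$i$. We have $A\subseteq e$, since entries only shrink. Also $e$ was
open, since a closed entry never changes and satisfies $A\to B$
by~\ref{f:valid}. The example $y:=x\cap e$ falsifies $A\to B$, so it is negative.
As $x$ was nevertheless sent beyond position $i$, the example $y$ was already an
entry. Now~\ref{f:valid} and~\ref{f:hyp} give $B\subseteq y^+\subseteq x$,
a contradiction.
\end{proof}

\begin{theorem}\label{thm:termination}
Algorithm~\ref{alg:learn} halts after at most $2(n+1)(m+k)+1$ equivalence queries
and at most $(n+1)(m+k)^2$ membership queries.
\end{theorem}
\begin{proof}
An example enters $L$ only if it is negative and not yet in $L$: this is tested
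before a replacement, and holds by~\ref{f:hyp} for an appended counterexample.
So at most $k$ entries are non-Horn. Every other entry falsifies one of the $m$
metarules of $\env(\varphi)$. By Lemma~\ref{lem:key}, $L$ never has more than
$m+k$ positions.

A negative counterexample creates a position or strictly shrinks its entry. This
happens at most $n+1$ times per position, and costs at most $m+k$ membership
queries each time. A positive counterexample $x$ is not in $L$, so
by~\ref{f:hyp} some entry $e\subseteq x$ has $e^+\not\subseteq x$. Adding $x$ to
$E^+$ strictly shrinks $e^+\subseteq\Vb$. By~\ref{f:hist} this too happens at
most $n+1$ times per position, and it costs no membership query. One further
equivalence query is answered ``yes''.
\end{proof}

\begin{corollary}\label{cor:time}
Algorithm~\ref{alg:learn} runs in time polynomial in $n$, $m$ and $k$, and hence
in time $2^{O(n)}$. On Horn targets it asks $O(nm)$ equivalence queries and
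$O(nm^2)$ membership queries. With $\EQ_\varphi$ in place of $\EQH_\varphi$, it
reaches a hypothesis $\Hc\cup\Qc\equiv\varphi$ within the same bounds.
\end{corollary}
\begin{proof}
An iteration takes time polynomial in $n$, $|L|$ and $|E^+|$. We have
$m,k\le 2^n$, and $k=0$ for Horn targets. The only property of the equivalence
oracle used so far is that each ``no'' comes with a counterexample.
\end{proof}

\begin{theorem}\label{thm:correct}
The output $\Hc$ of Algorithm~\ref{alg:learn} is $\env(\varphi)$, the DG basis of
$\clo(\Mod(\varphi))$.
\end{theorem}
\begin{proof}
Let $C:=\clo(\Mod(\varphi))$. The answer ``yes'' gives
$C=\clo(\Mod(\Hc\cup\Qc))\subseteq\Mod(\Hc)$. Conversely, a model of $\Hc$ either
satisfies $\Qc$, or is a closed entry and thus an intersection of positive
examples. In both cases it lies in $C$. So $\Mod(\Hc)=C$, and every metarule
$e\to e^+$ of $\Hc$ is valid.

This metarule is falsified by $e$ and hence, by Lemma~\ref{lem:key}, by no other
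entry. So $\Hc$ is left-saturated. If $e^+\ne\Vb$, then $e^+\in C$ is a model of
$\Hc$ containing $e$, so $\Hc\models e\to\{v\}$ holds exactly for $v\in e^+$.
So $\Hc$ is right-saturated.
\end{proof}

This completes the proof of the main result.

\subsection{Hardness of Learning the Horn Envelope}\label{sec:hardness}

In~\cite{BKOT}, a learner is said to run in polynomial time if its number of
steps is polynomial in $n$ and $m$ alone. Theorem~20 there states that such a
learner would yield one for arbitrary CNFs. An adversary argument in the style
of~\cite{Angluin88} shows that no such learner exists.

\begin{theorem}\label{thm:lower}
Let $t\ge2$ and $q\le 2^t-t-1$. No deterministic learner identifies the envelope
of every target with $n=2t$, $m\le t$ and $k\le q$ using at most $q$ queries to
$\MQ_\varphi$ and $\EQH_\varphi$.
\end{theorem}
\begin{proof}
Split $\V$ into two sets $X,W$ of size $t$. Let $F$ consist of the $2^t-t-1$
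subsets of $X$ with at most $t-2$ elements. For $R\subseteq F$ and
$s\subseteq W$, consider the target with models
$(\Pc(X)\setminus R)\cup\{X\cup s\}$, where $\Pc(X)$ is the power set of $X$.
Since $X$ and all $X\setminus\{v\}$ are positive, the closure is
$C_s:=\Pc(X)\cup\{X\cup s\}$. It is defined by the metarules $\{w\}\to X\cup s$
for $w\in s$ and $\{w\}\to\Vb$ for $w\in W\setminus s$. So $m\le t$ and $k=|R|$.

The adversary labels subsets of $X$ as it goes. To a membership query on
$y\not\subseteq X$ it says ``no''. For $y\subseteq X$ it gives the label of $y$,
making it positive if there is none yet. On an equivalence query $\psi$, it takes
an unlabelled $y\in F$, labels it in disagreement with $\psi$, and returns it as
a counterexample. Each query labels at most one set, so the adversary can answer
$q$ queries. Let $R$ consist of the sets labelled negative; then $|R|\le q$.

For this $R$, each answer is legitimate for all $s$ with at most one exception,
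given by $y=X\cup s$ or by $\clo(\Mod(\psi))=C_s$. Hence at least $2^t-q\ge2$
targets with different envelopes agree with all the answers.
\end{proof}

Taking $q=2^t-t-1$ rules out any bound polynomial in $n$ and $m$, and so implies
\cite[Theorem~20]{BKOT} under the definition above. It says nothing about
learners that are also allowed time polynomial in the size of a CNF for
$\varphi$.

\section{Conclusion}\label{sec:conclusion}

We proved the query bounds for learning Horn envelopes, and the canonicity of the
output, from a single lemma: no valid metarule is falsified by two entries.
Applied to the envelope, the lemma bounds the list. Applied to the output, it
gives left-saturation. For $k=0$ this is also a short proof of the results
of~\cite{AFP,AB} on learning Horn formulas. We do not know whether the term $nk$
in the number of equivalence queries is necessary for polynomial-time learners;
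Theorem~\ref{thm:lower} gives only $k$ queries in total.

\begin{thebibliography}{10}

\bibitem{Angluin88}
D.~Angluin.
Queries and concept learning.
\emph{Machine Learning}, 2:319--342, 1988.

\bibitem{AFP}
D.~Angluin, M.~Frazier, and L.~Pitt.
Learning conjunctions of Horn clauses.
\emph{Machine Learning}, 9:147--164, 1992.

\bibitem{AKST}
D.~Angluin, M.~Kri\c{k}is, R.~H. Sloan, and G.~Tur\'an.
Malicious omissions and errors in answers to membership queries.
\emph{Machine Learning}, 28:211--255, 1997.

\bibitem{AB}
M.~Arias and J.~L. Balc\'azar.
Construction and learnability of canonical Horn formulas.
\emph{Machine Learning}, 85:273--297, 2011.

\bibitem{ABT}
M.~Arias, J.~L. Balc\'azar, and C.~T\^{\i}rn\u{a}uc\u{a}.
Learning definite Horn formulas from closure queries.
arXiv:1503.09025, 2015.

\bibitem{BKOT}
S.~Blum, R.~Koudijs, A.~Ozaki, and S.~Touileb.
Learning Horn envelopes via queries from language models.
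\emph{International Journal of Approximate Reasoning}, 2023.
arXiv:2305.12143.

\bibitem{BHO}
D.~Borchmann, T.~Hanika, and S.~Obiedkov.
Probably approximately correct learning of Horn envelopes from queries.
\emph{Discrete Applied Mathematics}, 273:30--42, 2020.

\bibitem{DP}
R.~Dechter and J.~Pearl.
Structure identification in relational data.
\emph{Artificial Intelligence}, 58:237--270, 1992.

\bibitem{GD}
J.-L. Guigues and V.~Duquenne.
Familles minimales d'implications informatives r\'esultant d'un tableau de
donn\'ees binaires.
\emph{Math\'ematiques et Sciences Humaines}, 95:5--18, 1986.

\bibitem{KKS}
H.~Kautz, M.~Kearns, and B.~Selman.
Horn approximations of empirical data.
\emph{Artificial Intelligence}, 74:129--145, 1995.

\end{thebibliography}

\appendix

\section{The Algorithm with the Original Test}\label{sec:appendix}

This appendix concerns the algorithm as printed in~\cite{BKOT}
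(Remark~\ref{rem:original}); Section~\ref{sec:envelope} does not depend on it.
The proof of Claim~12 in~\cite{BKOT} excludes repeated entries by appeal to their
Lemma~8, but that lemma constrains Horn examples only. Non-Horn examples can be
repeated, and the repetitions can be exploited.

\begin{proposition}\label{prop:counter}
With the original test, the number of equivalence queries is not $O(n(m+k))$.
\end{proposition}
\begin{proof}
Let $t\ge1$ and $r:=\binom{2t}{t}$. Let $\V$ be the disjoint union of $X$, $Y$
and $\{c,d,z\}$, where $|X|=|Y|=2t$. Let $a_1,\dots,a_r$ and $b_1,\dots,b_r$ be
the $t$-element subsets of $X$ and of $Y$, respectively. The negative examples of
the target are the sets containing $z$ and the $3r$ sets
\[
a_i,\qquad x_i:=a_i\cup\{c,d\},\qquad f_i:=X\cup b_i\qquad(1\le i\le r).
\]
Each of these $3r$ sets omits at least two variables other than $z$. So
$\V\setminus\{z\}$ and all $\V\setminus\{z,v\}$ are positive, and the envelope is
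$\{z\}\to\Vb$. Thus $n=4t+3$, $m=1$ and $k=3r$.

In the run below, all entries are non-empty and omit $z$. Hence $\{z\}$ satisfies
every hypothesis, and the answer to every equivalence query is ``no''. There are
$r$ phases. At the start of phase $s$ there is no open entry, the closed entries
are copies of the $a_i$ with $i<s$, and $E^+$ consists of $a_i\cup\{c\}$ and
$a_i\cup\{d\}$ for $i<s$. The oracle returns the following counterexamples.
\begin{enumerate}
\item The negative examples $f_1,\dots,f_r$. They are pairwise incomparable and
their pairwise intersections are positive, so all are appended.
\item The negative example $x_s$. It turns $f_1$ into $x_s\cap f_1=a_s$, with
$a_s^+=\Vb$.
\item The positive example $a_s\cup\{c\}$. Now
$a_s^+=a_s\cup\{c\}\subseteq x_s$, so $x_s$ satisfies the hypothesis again.
\item The negative example $x_s$, another $r-1$ times. Each time it passes over
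the copies of $a_s$ and turns the next $f_i$ into $a_s$. The original test allows
this because $a_s$ is open.
\item The positive example $a_s\cup\{d\}$. It closes all copies of $a_s$.
\end{enumerate}
This makes $r(2r+2)$ equivalence queries, whereas $n(m+k)=(4t+3)(3r+1)$. Since
$r\ge2^t$, the ratio is unbounded.
\end{proof}

The qualitative conclusions of~\cite{BKOT} do hold for the printed algorithm.

\begin{proposition}\label{prop:original}
With the original test, Theorem~\ref{thm:termination} holds with $m+(m+1)k^2$ in
place of $m+k$, and Corollary~\ref{cor:time} and Theorem~\ref{thm:correct} remain
true.
\end{proposition}
\begin{proof}
Facts \ref{f:valid}--\ref{f:hist} are unchanged. An example that fails the
original test is an entry, so the proof of Lemma~\ref{lem:key} applies as it
stands, and at most $m$ positions hold Horn examples at any time. Distinctness of
entries was used only to bound the length of $L$. It therefore suffices to show
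that a non-Horn example $y$ occupies at most $(m+1)k$ positions at once.

Let $J$ be a set of at least two positions holding $y$, and consider the run up
to the iteration in which the last of them receives $y$. Let $B$ be the value of
$y^+$ at the start of that iteration. At that point $y$ is an entry and can still
be entered again, so it is open and $B\not\subseteq y$. Throughout this part of
the run, every entry $e$ at a position in $J$ contains $y$, and so
$B\subseteq e^+$.

Define the \emph{mark} of a position in $J$ to be its first entry that is
non-Horn and does not contain $B$. It exists because $y$ qualifies, and there are
at most $k$ possible marks. Among the positions with a given mark $w$, let $i$ be
the first to reach $w$, say in iteration $\tau$. Any later negative
counterexample containing $w$ contains the entry at $i$, and hence contains $B$
by~\ref{f:hyp}.

Let $j$ be another position with mark $w$. By~\ref{f:hist}, some counterexample
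sent to $j$ contains $w$ but not $B$, and it must have arrived before iteration
$\tau$. So in iteration $\tau$ the entry at $j$ did not contain $B$. As it
preceded the mark of $j$, it was a Horn example. There are at most $m$ such
positions $j$, and therefore $|J|\le(m+1)k$.
\end{proof}

\end{document}
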